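# Training Structured Prediction Models at the Cost of Unstructured Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that conditional random fields and structural support vector machines on chains, trees and other graphs of bounded treewidth can be trained as fast as accelerated incremental algorithms train logistic regression and binary support vector machines, up to logarithmic factors. For a training set with $N$ nodes and edges in total and dense features in $\mathbb R^d$, the running time is $\widetilde O(d(N+\sqrt{N\kappa}))$, where $\kappa$ is the condition number of the unstructured problem. In earlier accelerated bounds, the second term is multiplied by the size of an example or by its square root. We make no mixing assumption. The algorithm replaces repeated inference by a lazily updated quadratic model of the dynamic program. Each update that the model requires lowers the potential function of the optimizer by a fixed amount, so the convergence proof also bounds the cost of inference.

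## 1 Introduction

We study the training problem

$$\min_{w\in\mathbb R^d}\Big[F_\mu(w):=\frac{\mu}{N}\log\sum_{y\in\mathcal Y}e^{\psi(y;w)/\mu}+\frac\lambda2\|w\|^2\Big],\tag{1}$$

where $\psi$ is a sum of $N$ affine local scores, one for each node and edge of a graphical model. The graph is the disjoint union of the graphs of all training examples, so the first term is the usual sum of losses divided by $N$. The choice $\mu=1$ gives the conditional random field (CRF). The limit $\mu\to0$, written $F_0$, gives the structural support vector machine (SSVM).

Let $r$ bound the norm of the local features and let $\kappa=r^2/(\lambda\mu)$. If the graph has no edges, (1) is multinomial logistic regression. Accelerated incremental algorithms then solve it with $\widetilde O(N+\sqrt{N\kappa})$ vector operations.

Pillutla, Roulet, Kakade and Harchaoui (2019) brought these algorithms to structured prediction by means of smooth inference oracles. With $p$ local scores per example, their Casimir algorithm needs $\widetilde O(N+p\sqrt{N\kappa})$ vector operations. The factor $p$ has two sources. Each step runs inference on a whole example, and labels can be correlated across the whole example, which worsens the conditioning.

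We remove this factor. Sampling one local score at a time is not enough, because its marginals depend on all the other scores, and a part of the trellis with negligible probability can become dominant without warning. Pillutla et al. suggest giving up the black-box view of inference when inference is intractable. Our result shows that doing so pays off even on a chain.

**A Lazy Inference Oracle.** We smooth the dynamic program with a self-concordant barrier and maintain a quadratic model of it on a balanced tree. Each node of the tree slightly overestimates the model below it. Updating a node removes its overestimate, and this decrease pays for the update.

**An Incremental Algorithm Inside Inference.** The model yields an unbiased, variance-reduced estimate of its gradient in time $\widetilde O(d)$. An accelerated method built on it solves (1) in time $\widetilde O(d(N+\sqrt{N\kappa}))$, with polylogarithmic dependence on the accuracy (Theorem 10). This holds even when the training set is one long sequence. For $\lambda\ge r^2/N$, a CRF is trained in nearly linear time.

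Sec. 2 describes the smoothing. Sec. 3 defines the oracle and Sec. 4 implements it. Sec. 5 analyzes the training algorithm, and Sec. 6 extends it to nonlinear scores.

### 1.1 Related Work

**Table 1.** Number of operations on vectors in $\mathbb R^d$ needed to reach accuracy $\epsilon$, up to logarithmic factors. Published bounds are converted using $N/p$ examples, a cost of $p$ per inference call, the bound $pr$ on the feature norm of an example, and $e^{O(p)}$ outputs per example. The bound $pr$ is tight when local features share a common direction.

| Algorithm | CRF, $\kappa=r^2/\lambda$ | SSVM, $\kappa=r^2/(\lambda\epsilon)$ |
|---|---|---|
| Stochastic average gradient (Schmidt et al., 2015) | $N+p^2\kappa$ | – |
| Block-coordinate Frank-Wolfe (Lacoste-Julien et al., 2013) | – | $N+p\kappa$ |
| Catalyst and Casimir, exp oracle (Lin et al., 2018; Pillutla et al., 2019) | $N+p\sqrt{N\kappa}$ | $N+p\sqrt{N\kappa}$ |
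| Katyusha with Euclidean smoothing, projections not counted (Allen-Zhu, 2017) | – | $N+\sqrt{pN\kappa}$ |
| **Theorem 10 and Corollary 11** | $N+\sqrt{N\kappa}$ | $N+\sqrt{N\kappa}$ |

**Optimization for Structured Prediction.** The earlier methods in Table 1 process one example at a time. The saddle-point method of Palaniappan and Bach (2016) also samples feature coordinates. Given fast projections, its SSVM bound matches ours when $d\ge N$, and its second term is larger by $\sqrt{N/d}$ otherwise. Karmarkar, O'Carroll and Sidford (2026) reduce the number of matrix-vector products needed for max-margin problems, without claiming a better running time. Mohri and Zhong (2026) obtain cheap stochastic gradients by changing the loss.

**Blending Learning and Inference.** Treating messages as optimization variables is an established idea (Meshi et al., 2010; Hazan and Urtasun, 2010). Domke (2013) alternates message updates with logistic regression problems. To our knowledge, no such method was known to attain the unstructured rate.

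**Lazy Data Structures.** Delcher et al. (1996) use balanced trees to update inference after a local change. In training, every score changes at every step. Our closest technical precursors are the interior-point methods of van den Brand et al. (2020) and Dong, Lee and Ye (2021). From them we take lazily updated barriers, implicit representations along an elimination tree, and sketches that detect change. The latter method takes time $\widetilde O(Nd^2)$ on our problem, since the dense vector $w$ raises the treewidth to order $d$. Hiding a sketch behind outputs with an exactly prescribed distribution is also a device from that literature.

**Incremental Optimization.** Lazily refreshed upper models appear in MISO (Mairal, 2015). Our accelerated step follows Lan (2012) and Allen-Zhu (2017), with random refreshes as in Kovalev et al. (2020) and non-uniform sampling as in Allen-Zhu et al. (2016). The new ingredient is the nested upper model, whose updates are charged to the potential of the accelerated method.

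### 1.2 Notation

The norm $\|\cdot\|$ is Euclidean, or spectral for matrices. For a nonnegative vector $u$, $|u|$ is the sum of its entries. Time counts real arithmetic operations, including $\exp$, $\log$, square roots and random draws. The notation $\widetilde O$ hides polylogarithmic factors in $N$, $1/\delta$, $r^2/(\lambda\mu)$ and $(\Omega_0+\mu)/\epsilon$. Here $\delta$ is the failure probability and $\Omega_0$ is defined below.

## 2 Smooth Structured Prediction

**Assumption 1.** The graph has $N$ nodes and edges in total and comes with a tree decomposition of constant width with $O(N)$ bags. Each node has a constant number of labels. For every labeling, each local score is affine in $w$, with gradient of norm at most $r$ and absolute value at most $b$ at $w=0$.

We set $\Omega_0:=2b+r^2/(2\lambda)$.

### 2.1 Messages and Flows

A tree decomposition of width $k$ can be converted in linear time into a rooted binary one of width at most $3k+2$, with $O(N)$ bags and depth $O(\log N)$ (Bodlaender and Hagerup, 1998). Fix such a decomposition and assign each local score to a bag containing its nodes. The total score of a bag has gradient of norm at most $\bar r=O(r)$.

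For a parameter $\tau>0$ chosen in Sec. 5, divide all scores by $\tau$ and use $\bar r w/\tau$ as the variable, still called $w$. Then $NF_\mu/\tau$ becomes

$$\mathcal F(w)=h(w)+\frac\Lambda2\|w\|^2,\qquad \Lambda=\frac{N\lambda\tau}{\bar r^2},\tag{2}$$

where $h$ is the log-sum-exp of the rescaled scores at temperature $\gamma=\mu/\tau$. Let $w^*$ be the minimizer and $\mathcal F^*$ the minimum.

A *state* $e$ is a bag together with a labeling of the nodes it shares with its parent. The root bag has a single state $e_0$. Let $j$ range over the extensions of $e$ to the whole bag. The pair $(e,j)$ determines a score $\theta_{ej}(w)=\langle a_{ej},w\rangle+b_{ej}$ with $\|a_{ej}\|\le1$. It also determines a set $\mathrm{ch}(e,j)$ containing one state of each child bag. There are $\nu=O(N)$ such pairs, and at most $K=O(1)$ per bag.

Introduce a real *message* $m_e$ for each state, write $X=(w,m)$, and define the *slacks*

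$$s_{ej}(X)=m_e-\sum_{e'\in\mathrm{ch}(e,j)}m_{e'}-\theta_{ej}(w).\tag{3}$$

A *flow* is a nonnegative vector $u=(u_{ej})$ such that

$$\sum_{e,j}u_{ej}\Big(m_e-\sum_{e'\in\mathrm{ch}(e,j)}m_{e'}\Big)=m_{e_0}\quad\text{for all }m.\tag{4}$$

Taking $m$ to be the indicator of the states of one bag shows that each bag carries total flow one. In particular $|u_e|\le1$. Define

$$\mathcal H(u_e)=-\sum_ju_{ej}\log\frac{u_{ej}}{|u_e|},\qquad \mathcal D(u,w)=\sum_e\big[\langle u_e,\theta_e(w)\rangle+\gamma\mathcal H(u_e)\big].$$

The function $\mathcal D$ is concave in $u$. Let $u^0$ be the flow of bag marginals of the uniform distribution on $\mathcal Y$. Its entries are at least $1/K$.

**Lemma 2.** *We have $h(w)=\max_u\mathcal D(u,w)$, the maximum being over flows. Moreover, with $\Omega=N\Omega_0/\tau$,*

$$\mathcal D(u^0,w)+\tfrac\Lambda2\|w\|^2\ge\mathcal F^*-\Omega\quad\text{for all }w.$$

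*Proof.* The sum-product messages satisfy $\sum_je^{-s_{ej}/\gamma}=1$ and $m_{e_0}=h(w)$. By (4),

$$\mathcal D(u,w)=h(w)-\gamma\sum_e|u_e|\,\mathrm{KL}\big(u_e/|u_e|\,\big\|\,e^{-s_e/\gamma}\big).$$

The flow built from the root downward with proportions $e^{-s_e/\gamma}$ attains $h(w)$.

For the second claim, return to the units of (1) and put $c=\mu\log|\mathcal Y|/N$. The left side is at least $c-b-r\|w\|+\frac\lambda2\|w\|^2\ge c-b-r^2/(2\lambda)$, while $\min F_\mu\le F_\mu(0)\le c+b$. ∎

### 2.2 Smoothing Strategy

At each state we add a logarithmic barrier to the entropy:

$$\omega(u)=-\gamma\mathcal H(u)-\sum_j\log u_j .$$

Write $\|v\|_{\bar u}^2=v^\top\nabla^2\omega(\bar u)v$. For a vector $s$, let $\chi=\omega+\langle s,\cdot\rangle$, and let $\pi$ be the Newton decrement of $\chi$ at $\bar u$.

**Lemma 3.** *The function $\omega$ is standard self-concordant. Consequently:*

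1. *If $\pi\le1/16$, then $|\chi(\bar u)-\min\chi-\pi^2/2|\le\pi^3$, and a Newton step leads to a point with decrement at most $2\pi^2$.*
2. *If $\|v\|_{\bar u}\le1/8$, then $\bar u+v\ge\frac78\bar u$ and $\omega(\bar u+v)\le\omega(\bar u)+\langle\nabla\omega(\bar u),v\rangle+\|v\|_{\bar u}^2$.*
3. *A damped Newton step lowers $\chi$ by at least $\pi-\log(1+\pi)$.*

*Proof.* Put $\sigma_j=v_j/\bar u_j$ and take expectations under $\bar u/|\bar u|$. Then

$$\|v\|_{\bar u}^2=\gamma|\bar u|\operatorname{Var}(\sigma)+\|\sigma\|^2.\tag{5}$$

The third derivative of $\mathcal H$ along $v$ is

$$|\bar u|\big(\mathbb E\sigma^3-(\mathbb E\sigma)^3\big)=|\bar u|\,\mathbb E\big[(\sigma-\mathbb E\sigma)^2(\sigma+2\mathbb E\sigma)\big].$$

With $x=\|\sigma\|$ and $y^2=\gamma|\bar u|\operatorname{Var}(\sigma)$, the third derivative of $\omega$ therefore has absolute value at most $3xy^2+2x^3\le2(x^2+y^2)^{3/2}$. The bound $\bar u+v\ge\frac78\bar u$ follows from (5). The other statements are standard consequences of self-concordance (Nesterov, 2004, Sec. 4.1). ∎

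## 3 A Lazy Inference Oracle

### 3.1 The Quadratic Model

**The tree.** Start from the tree of bags and add a new root $\circ$ above it. Attach the states of each bag to that bag as leaves, through paths of one-child nodes, so that all leaves have the same depth $L=O(\log N)$. From now on, "node" refers to this tree.

Each bag *owns* the messages of its child bags, and $\circ$ owns $m_{e_0}$. A message is *interior* to a node $S$ if it is owned by $S$ or by a descendant of $S$. Such a message occurs only in slacks of leaves below $S$. The *inputs* of $S$ are $w$ and the $O(1)$ other messages that occur in those slacks.

The *size* $n_S$ of a bag is the number of bags in its subtree. The leaves and one-child nodes attached to a bag have the size of that bag, and $\circ$ has the size of the root bag. Sizes do not increase down the tree. With $W=\sum_en_e$, we have

$$n_\circ\le W=O(NL),\qquad\sum_Sn_S\le(L+1)W.\tag{6}$$

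We fix the constants

$$\rho=\frac1{L+1},\qquad\eta=\frac1{16(L+2)^2},\qquad c_0=\frac{\rho\eta^2}{64}.$$

**Anchors and drifts.** The oracle stores an *anchor* at each node. At a leaf it is a positive vector $\bar u_e$, and at an inner node it is a point $\bar X_S$. Let $T_e$ be a square matrix with $T_e^\top T_e=\nabla^2\omega(\bar u_e)^{-1}$, and let $D_e$ be the linear part of $s_e$.

For a displacement $V$ of $X$, let $E_SV$ be the shortest vector of the form $(T_eD_eV')_{e\text{ below }S}$, where $V'$ may differ from $V$ in the interior messages of $S$. The optimal $V'$ is unique: reading (3) from the bottom up shows that a change of interior messages that changes no slack is zero. Thus $E_S$ is linear and depends only on the inputs of $S$. Minimizing in stages gives

$$E_SV=(E_CR_SV)_{C\text{ child of }S},\tag{7}$$

where the linear map $R_S$ replaces the messages owned by $S$ by their optimal values.

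The *drift* of a node is $\pi_S(X)=\|o_S(X)\|$, where

$$o_e(X)=T_e\big(s_e(X)+\nabla\omega(\bar u_e)\big),\qquad o_S(X)=E_S(X-\bar X_S)\ \text{ for inner }S.$$

At a leaf, the drift is the Newton decrement of Lemma 3 with $s=s_e(X)$.

**The model.** Define quadratic functions from the leaves up by

$$Q_e(X)=-\langle s_e(X),\bar u_e\rangle-\omega(\bar u_e)+\tfrac{1+\rho}2\pi_e(X)^2,$$

$$Q_S(X)=\Sigma_S(\Pi_SX)+\tfrac\rho2\pi_S(X)^2.\tag{8}$$

Here $\Sigma_S$ is the sum of $Q_C$ over the children of $S$, plus $m_{e_0}$ when $S=\circ$. The affine map $\Pi_S$ replaces the messages owned by $S$ by those that minimize $\Sigma_S$. The terms $\frac\rho2\pi_S^2$ are the deliberate overestimates.

The model of $h$ is $f(w):=Q_\circ(w)$. Let $X(w)$ be the point obtained by applying the maps $\Pi_S$ from the root down, and write $\|v\|_\circ=\|E_\circ v\|$.

A subtree is *stable* if $\pi_C(\Pi_S\bar X_S)\le\eta$ for each of its inner nodes $S$ and each child $C$ of $S$. A point $X$ is *admissible* for $S$ if $\pi_S(X)\le(\mathrm{depth}(S)+2)\eta$. Admissibility implies $\pi_S(X)\le\rho/16$.

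**Lemma 4.**

1. *If $S$ has height $\ell$, the Hessian of $Q_S$ is $(1+\rho(\ell+1))E_S^\top E_S$, and $\Pi_S$ has linear part $R_S$. In particular,*
$$f(w')=f(w)+\langle\nabla f(w),w'-w\rangle+\|w'-w\|_\circ^2.\tag{9}$$
2. *If the subtree of $S$ is stable and $X$ is admissible for $S$, then $\Pi_SX$ is admissible for the children of $S$.*
3. *If $X$ is admissible for a leaf $e$, then $Q_e(X)\ge-\langle s_e(X),u_e\rangle-\omega(u_e)$ for every $u_e>0$.*

*Proof.* Part 1 follows by induction. All children of $S$ have the same height, so the Hessian of $\Sigma_S$ is $(1+\rho\ell)\sum_CE_C^\top E_C$, and we apply (7). For part 2, (7) gives

$$\pi_C(\Pi_SX)\le\pi_C(\Pi_S\bar X_S)+\|E_CR_S(X-\bar X_S)\|\le\eta+\pi_S(X).$$

For part 3, Lemma 3 gives $Q_e(X)\ge-\min\chi+\frac\rho2\pi_e^2-\pi_e^3\ge-\min\chi$. ∎

### 3.2 First Order Information

Throughout this subsection, the tree is stable and $w$ is admissible for $\circ$. By Lemma 4, $X(w)$ is then admissible for every node.

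**Proposition 5.** *For all $w'$ and all $t\in(0,1/2]$,*

$$f(w)+\langle\nabla f(w),w'-w\rangle\le h(w')+2\nu,\tag{10}$$

$$f(w)+\tfrac\Lambda2\|w\|^2-\mathcal F^*\ge\tfrac12(\mathcal F(w)-\mathcal F^*)-t\Omega-\nu\log(K/t).\tag{11}$$

*Proof.* Unrolling (8) shows that $f(w)$ is the minimum over $m$ of

$$U(X)=m_{e_0}+\sum_e\Big[-\langle s_e,\bar u_e\rangle-\omega(\bar u_e)+\tfrac12\pi_e^2\Big]+\frac\rho2\sum_S\pi_S^2,$$

and that the minimum is attained at $X(w)$. We evaluate everything at this point.

The gradient of $\frac12\pi_S^2$ is $\sum_eD_e^\top T_e^\top(o_S)_e$. Indeed, by optimality in the definition of $E_S$, this sum vanishes on the interior messages and equals the gradient on the inputs. Hence $\nabla U=\nabla m_{e_0}-\sum_eD_e^\top u_e$, where

$$u_e=\bar u_e-T_e^\top\xi_e,\qquad\xi_e=o_e+\rho\sum_{S}(o_S)_e,\tag{12}$$

and $S$ runs over the $L+1$ nodes on the path from $\circ$ to $e$.

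We have $\|u_e-\bar u_e\|_{\bar u_e}=\|\xi_e\|\le1/8$, so $u_e\ge\frac78\bar u_e>0$. The condition $\nabla_mU=0$ is exactly (4). Thus $u$ is a flow, $|\bar u_e|\le2$, and

$$\nabla f(w)=\sum_{e,j}u_{ej}a_{ej}=\nabla_w\mathcal D(u,w).\tag{13}$$

By (4), $m_{e_0}=\sum_e\langle u_e,s_e+\theta_e\rangle$. By Lemma 3,

$$\langle s_e,u_e-\bar u_e\rangle+\omega(u_e)-\omega(\bar u_e)+\tfrac12\pi_e^2\le\pi_e\|\xi_e\|+\|\xi_e\|^2+\tfrac12\pi_e^2\le1.$$

Also $-\omega(u_e)\le\gamma\mathcal H(u_e)$, since $u_{ej}\le1$. The last term of $U$ is at most $\nu$, since there are at most $(L+1)\nu$ nodes. Together these give $f(w)\le\mathcal D(u,w)+2\nu$. Now (10) follows from (13) and Lemma 2.

Conversely, Lemma 4 and (4) give $f(w)\ge\mathcal D(u',w)+\sum_{e,j}\log u'_{ej}$ for every positive flow $u'$. Take $u'=(1-t)u^w+tu^0$, where $u^w$ maximizes $\mathcal D(\cdot,w)$. Concavity and Lemma 2 give (11). ∎

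Sampling a term of (13) directly has too large a variance, so we first center the features, as in a Doob martingale decomposition. From the bottom up, define

$$g_e=\sum_j\frac{\bar u_{ej}}{|\bar u_e|}\Big(a_{ej}+\sum_{e'\in\mathrm{ch}(e,j)}g_{e'}\Big),\qquad\tilde a_{ej}=a_{ej}+\sum_{e'\in\mathrm{ch}(e,j)}g_{e'}-g_e.$$

By induction, $\|g_e\|\le n_e$ and $\|\tilde a_{ej}\|\le2n_e$. Let $\tilde A_e$ be the matrix with columns $\tilde a_{ej}$. It satisfies $\tilde A_e\bar u_e=0$.

The oracle draws a leaf $e$ with probability $n_e/W$ and returns

$$\hat g(w)=g_{e_0}-\frac W{n_e}\tilde A_eT_e^\top\xi_e.\tag{14}$$

**Proposition 6.** *Let $\beta=8W^2/\gamma$ and $P(w)=\frac1W\sum_Sn_S\,\pi_S(X(w))^2$. Then:*

1. *$\|v\|_\circ^2\le\beta\|v\|^2$ for all $v$.*
2. *$\mathbb E\hat g(w)=\nabla f(w)$ and $\|\hat g(w)-g_{e_0}\|\le\sqrt\beta$.*
3. *$\mathbb E\|\hat g(w)-\nabla f(w)\|^2\le4\beta P(w)$.*
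4. *$P(w')\le2P(w)+2(L+1)\|w'-w\|_\circ^2$ for all $w'$.*

*Proof.* In the notation of (5), $\tilde A_ev=|\bar u_e|\,\mathbb E[(\sigma_j-\mathbb E\sigma)\tilde a_{ej}]$. Its norm is at most $2n_e|\bar u_e|\sqrt{\operatorname{Var}\sigma}$. Using (5) and $|\bar u_e|\le2$, we obtain

$$\|\tilde A_eT_e^\top\|\le n_e\sqrt{8/\gamma}.\tag{15}$$

For part 1, extend $v$ by the messages $\langle g_e,v\rangle$. This displacement $V'$ has $D_eV'=-\tilde A_e^\top v$, so $\|v\|_\circ^2\le\sum_e8n_e^2\|v\|^2/\gamma\le\beta\|v\|^2$.

For part 2, apply (4) to each coordinate of the vectors $g_e$. With (13), this gives

$$\nabla f(w)=g_{e_0}+\sum_e\tilde A_eu_e=g_{e_0}-\sum_e\tilde A_eT_e^\top\xi_e,$$

so the estimate is unbiased. By (15), $\|\hat g-g_{e_0}\|\le\sqrt\beta\|\xi_e\|\le\sqrt\beta$.

For part 3, the same bound shows that the variance is at most $\beta\sum_e\frac{n_e}W\|\xi_e\|^2$. Let $P_\ell$ be the contribution to $P(w)$ of the nodes of height $\ell$. These nodes have disjoint sets of leaves, and $n_e\le n_S$ for $e$ below $S$. The triangle inequality in (12) therefore gives

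$$\Big(\sum_e\frac{n_e}W\|\xi_e\|^2\Big)^{1/2}\le\sqrt{P_0}+\rho\sum_{\ell=0}^L\sqrt{P_\ell}\le2\sqrt{P(w)}.$$

For part 4, Lemma 4 and (7) show that $o_S(X(w'))-o_S(X(w))$ is the restriction of $E_\circ(w'-w)$ to the leaves below $S$. Sum over each of the $L+1$ levels and use $n_S\le W$. ∎

## 4 Implementation of the Inference Oracle

### 4.1 Updating the Model

The updates rely on a routine $\mathrm{Test}(S,X)$. We call a test *valid* if it fires when $\pi_S(X)>\eta$ and does not fire when $\pi_S(X)<\eta/2$. In between, either answer is allowed. We assume valid tests until Sec. 4.3.

> **Algorithm 1: Lazy updates.** Each call works on its own copy of the inputs and owned messages of its node.
>
> $\mathrm{Wake}(S,X)$: If $S$ is a leaf $e$, take the Newton step $\bar u_e\leftarrow\bar u_e-T_e^\top o_e(X)$. Otherwise, call $\mathrm{Settle}(S,\Pi_SX)$.
>
> $\mathrm{Settle}(S,X)$: Repeat the following *round*.
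> 1. For each child $C$, if $\mathrm{Test}(C,X)$ fires, call $\mathrm{Wake}(C,X)$.
> 2. Recompute $\Pi_S$. If $X=\Pi_SX$, set $\bar X_S\leftarrow X$ and return.
> 3. Move $X$ to $\Pi_SX$, truncating the move at length $\eta$. The length of a move $V$ is $(\sum_C\|E_CV\|^2)^{1/2}$.
>
> $\mathrm{Refresh}(w,i)$: Run $\mathrm{Wake}(\circ,w)$ with one change. In its first round, children of size at least $i$ are woken without a test, and these forced calls follow the same rule.

An *event* is a test that fires in Step 1 or a move that is truncated in Step 3, at any depth of the recursion.

**Proposition 7.** *Suppose that the subtree of $S$ is stable and that $X$ is admissible for $S$.*

1. *$\mathrm{Wake}(S,X)$ terminates and tests only admissible points. It leaves the subtree stable, with $\pi_S(X)\le\eta$.*
2. *If $I$ events occur, it lowers $Q_S(X)$ by at least $\frac\rho4\pi_S(X)^2+c_0I$.*
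3. *For $i\le n_\circ$, part 1 also holds for $\mathrm{Refresh}(w,i)$, which lowers $f(w)$ by at least $\frac\rho4\sum_{S:n_S\ge i}\pi_S(X(w))^2+c_0I$.*
4. *The number of rounds is at most $3I$ plus twice the number of calls made without a test.*

*The drifts in parts 2 and 3 are those before the call.*

*Proof.* We use induction on the height.

*Leaves.* Let $\pi$ and $\pi'$ be the old and new drifts. Lemma 3 and admissibility give $\pi'\le2\pi^2\le\min\{\eta,\pi/8\}$. By the same lemma, the old value of $Q_e(X)$ is at least $-\min\chi+\frac\rho2\pi^2-\pi^3$, and the new value is at most $-\min\chi+\frac\rho2\pi'^2+\pi'^3$. Since $\pi\le\rho/16$, the difference is at least $\frac\rho4\pi^2$.

*Inner nodes.* By Lemma 4, Settle starts at a point that is admissible for the children. After Step 1, every child is stable and has drift at most $\eta$. After Step 3, every child has drift at most $2\eta$. So each round starts at an admissible point.

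Follow the value of $\Sigma_S$ at the current point. It never increases. When the test of a child fires, that child has drift at least $\eta/2$. By induction, waking it lowers the value by at least $\rho\eta^2/16\ge c_0$, plus $c_0$ for each event inside the call. A truncated move goes a distance $\eta$ toward a minimizer at distance $\ell>\eta$. By Lemma 4, it lowers the value by at least $\frac12(\ell^2-(\ell-\eta)^2)\ge\eta^2/2\ge c_0$.

The value is also bounded below. Extend the current point down the tree by the maps $\Pi$, and apply part 3 of Lemma 4 with $u=u^0$ at each leaf below $S$. By (4), all interior messages cancel from the resulting bound. The bound therefore depends only on the inputs of $S$, which are fixed during the call. Hence only finitely many events occur.

A round that follows an untruncated move and contains no event is the last one. So every round, except the first and last of a call, contains an event or follows a truncated move. This proves termination and part 4.

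On return, the subtree is stable, $\pi_S(X)=0$, and $Q_S(X)$ equals the final value of $\Sigma_S$. Before the call, $Q_S(X)$ exceeded the initial value of $\Sigma_S$ by $\frac\rho2\pi_S(X)^2$. This proves parts 1 and 2.

In a refresh, each forced node receives the inputs of $X(w)$ before its own subtree has changed. Adding up the decreases of these nodes gives part 3. ∎

### 4.2 Initialization and Cost

**Lemma 8.** *Let $\mathcal F(w_0)-\mathcal F^*\le\Omega$. After preprocessing in time $\widetilde O(Nd)$, one call to Settle at each inner node produces a stable tree with root anchor $w_0$. If $I$ events occur, then $f(w_0)+c_0I\le h(w_0)+\nu$.*

*Proof.* Run sum-product at $w_0$, adding one to each message as it is computed. Call the result $X^0$. Then $m_{e_0}\le h(w_0)+\nu$, and $s_{ej}=1-\gamma\log q_{ej}$ for a probability vector $q_e$.

Suppose a leaf has $k$ extensions. Nonnegativity of the KL divergence gives $\chi(u)\ge\sum_j(u_j-\log u_j)\ge k$. At $u_j=1/s_{ej}$ we have $\chi(u)\le k+\sum_j\log s_{ej}$. By strong convexity and the hypothesis, each local score at $w_0$ is $O(\Omega_0)$ in the units of (1). The slacks are thus $O(N+N(\Omega_0+\mu)/\tau)$, and their logarithms are $\widetilde O(1)$ for the values of $\tau$ used in Sec. 5. By Lemma 3, $\widetilde O(1)$ damped Newton steps give an anchor with $\pi_e(X^0)\le\eta$. Then $Q_e(X^0)\le-k+\eta^2\le0$.

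Now call $\mathrm{Settle}(S,X^0)$ at each inner node, from the bottom up. The argument for inner nodes in Proposition 7 applies to each call and gives the claim. ∎

**Cost of the operations.** We never form a $d\times d$ matrix. A node $S$ stores its anchor, the rows of $\Pi_S$ for its owned messages, and the partial derivatives of $Q_S$ with respect to its input messages. These are $O(1)$ vectors or affine functions in dimension $d+O(1)$. A bag also stores the vectors $g_e$ of its states.

These data are recomputed from those of the children in time $O(d)$. The map $\Pi_S$ solves a linear system of constant size. The derivatives of $\Sigma_S\circ\Pi_S$ follow by substitution. By Lemma 4, the rows of $E_S^\top E_S$ indexed by messages are a known multiple of the linear parts of these derivatives. Those rows give the derivatives of $\pi_S^2$ and the lengths in Step 3.

Hence a round costs $O(d)$ apart from its tests. The estimate (14) costs $O(L^2d)$. We compute $X(w)$ along the path to the sampled leaf and, for each node $S$ on the path, push $X(w)-\bar X_S$ down to that leaf using (7).

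### 4.3 Drift Tests

A random projection can estimate a drift, but its answers would influence later queries and invalidate the usual guarantee. We therefore use the projection only to simulate a coin whose bias is exactly $\pi_S(X)^2$.

**Proposition 9.** *For any $M$, a sequence of at most $M$ adaptively chosen tests at admissible points can be implemented in time $d\cdot\mathrm{polylog}(NM)$ per test, per round and per initialized node. With probability at least $7/8$, the resulting run coincides with a run in which all tests are valid.*

*Proof.* Leaves are tested exactly. For inner nodes, draw one Gaussian matrix $\Gamma$ with $O(L^2\log(NM))$ rows and one column for each pair $(e,j)$. Each node stores $\Gamma E_S$, where vectors are padded with zeros. By (7), $\Gamma E_S=\sum_C(\Gamma E_C)R_S$, which can be maintained in the stated time.

Let $V=X-\bar X_S$ and $o=E_SV$. To toss a coin, walk down from $S$. At each node, apply its map $R$ to $V$ and pick a child $C$ with probability proportional to $\|\Gamma E_CV\|^2$. Return tails if all these values vanish. On reaching a leaf $e$, let $q_e$ be the product of the probabilities used. Compute the block $(o)_e$ exactly, and return heads with probability $\min\{1,\|(o)_e\|^2/q_e\}$.

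Call $\Gamma$ *good* for $o$ if it preserves, within a factor $1\pm1/(4L)$, the squared norm of the restriction of $o$ to every subtree. In that case the ratios along the path telescope, and

$$q_e\ge\Big(1-\frac1{2L}\Big)^L\frac{\|(o)_e\|^2}{\|o\|^2}\ge\|(o)_e\|^2.$$

So the probability of heads is exactly $\|o\|^2=\pi_S(X)^2$.

A test tosses $O(\eta^{-2}\log(2M))$ coins and fires if the fraction of heads is at least $\eta^2/2$. By Chernoff's bound, with exact coins its answer is invalid with probability at most $1/(16M)$.

Consider an ideal run that uses exact coins and overrules invalid answers. It is independent of $\Gamma$. By the Johnson–Lindenstrauss lemma and a union bound, $\Gamma$ is good for all its test vectors with probability at least $15/16$. For each fixed $\Gamma$, the real run can be coupled to agree with the ideal one until a test vector is not good or an answer is overruled. The probability that either happens is at most $1/8$. ∎

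## 5 The Training Algorithm

### 5.1 Acceleration with a Changing Model

Algorithm 2 describes one stage, whose goal is to halve the error. It shortens a step when the full step could leave the admissible region.

> **Algorithm 2: One stage.**
>
> **Input:** $w_0$ and $\varepsilon\le\Omega_0$ with $F_\mu(w_0)-\min F_\mu\le\varepsilon$.
>
> **Parameters:**
> $$t=\frac{\varepsilon}{512\,\Omega_0},\quad\Delta=512\,\nu\Big(2+\log\frac Kt\Big),\quad\tau=\frac{N\varepsilon}\Delta,\quad\alpha=\min\Big\{\frac12,\frac\eta2\sqrt{\frac\Lambda\beta}\Big\}.$$
>
> Rescale as in (2), initialize by Lemma 8, and set $z_0=w_0$. For $k=0,1,\dots$, until $\sum_k\alpha_k\ge128$:
>
> 1. Draw $i$ uniformly from $\{1,\dots,2W\}$. If $i\le n_\circ$, call $\mathrm{Refresh}(w_k,i)$, set $\alpha_k=0$ and $(w_{k+1},z_{k+1})=(w_k,z_k)$, and skip Steps 2–4.
> 2. Set $\bar\alpha=\min\{\alpha,\sqrt\Lambda/\|g_{e_0}+\Lambda z_k\|\}$ and $\alpha_k=\bar\alpha\,2^{-\lceil\log_2(k+1)\rceil}$. While $\alpha_k<\bar\alpha$ and $\mathrm{Test}(\circ,\,w_k+2\alpha_k(z_k-w_k))$ does not fire, double $\alpha_k$.
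> 3. Set $x_k=(1-\alpha_k)w_k+\alpha_kz_k$, draw $\hat g=\hat g(x_k)$ from (14), and set
> $$z_{k+1}=\frac{z_k-\alpha_k\hat g/\Lambda}{1+\alpha_k},\qquad w_{k+1}=(1-\alpha_k)w_k+\alpha_kz_{k+1}.$$
> 4. Call $\mathrm{Wake}(\circ,w_{k+1})$.
>
> **Return** $\sum_k\alpha_kw_k/\sum_k\alpha_k$, in the original units.

### 5.2 Convergence Analysis

**Theorem 10.** *Under Assumption 1, for all $\mu,\lambda,\epsilon>0$ and $\delta\in(0,1)$, a randomized algorithm finds $w$ with $F_\mu(w)-\min F_\mu\le\epsilon$, with probability at least $1-\delta$, in time*

$$\widetilde O\Big(d\Big(N+\sqrt{\frac{Nr^2}{\lambda\mu}}\Big)\Big).$$

The case $\mu=1$ is the result for CRFs. If each node has at most $q$ labels, then $0\le F_\mu-F_0\le\mu\log q$. Taking $\mu=\epsilon/(2\log q)$ and accuracy $\epsilon/2$ gives the result for SSVMs.

**Corollary 11.** *Under Assumption 1, an $\epsilon$-minimizer of $F_0$ can be found with probability at least $1-\delta$ in time $\widetilde O\big(d(N+\sqrt{Nr^2/(\lambda\epsilon)})\big)$.*

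To prove Theorem 10, we first analyze one stage with valid tests.

**Lemma 12.** *At the start of iteration $k$, the tree is stable, its root anchor is $w_k$, and $\|z_k-w_k\|\le2k/\sqrt\Lambda$. Every point used in Steps 2–4 is admissible for $\circ$. If $0<\alpha_k<\alpha$, then*

$$\|x_k-w_k\|_\circ\ge\eta/4\quad\text{or}\quad\Lambda\|z_{k+1}-z_k\|^2\ge1/4.\tag{16}$$

*Proof.* We use induction on $k$. A refresh preserves the claims by Proposition 7.

Otherwise, Proposition 6 gives $\alpha\|z_k-w_k\|_\circ\le k\eta$. Hence $\alpha_k\|z_k-w_k\|_\circ\le\eta$ at the start of Step 2, and valid tests preserve this bound. In particular, $\|x_k-w_k\|_\circ\le\eta$. If the doubling stops below $\bar\alpha$, a test has fired, which gives the first alternative in (16).

Next,

$$\sqrt\Lambda\,(z_{k+1}-z_k)=-\frac{\alpha_k}{(1+\alpha_k)\sqrt\Lambda}\big[(g_{e_0}+\Lambda z_k)+(\hat g-g_{e_0})\big].$$

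By Proposition 6, $\alpha_k\|\hat g-g_{e_0}\|/\sqrt\Lambda\le\eta/2$. The definition of $\bar\alpha$ then gives $\sqrt\Lambda\|z_{k+1}-z_k\|\le2$. If $\alpha_k=\bar\alpha<\alpha$, it also gives $\sqrt\Lambda\|z_{k+1}-z_k\|\ge\frac23(1-\eta/2)\ge\frac12$, which is the second alternative.

Finally, $\|w_{k+1}-x_k\|_\circ\le2\alpha\sqrt{\beta/\Lambda}\le\eta$. So $w_{k+1}$ is admissible, and Proposition 7 applies in Step 4. The identity $z_{k+1}-w_{k+1}=(1-\alpha_k)(z_{k+1}-w_k)$ completes the induction. ∎

Let $f_k$ be the model at the start of iteration $k$. Write $\phi(w)=\frac\Lambda2\|w\|^2$ and

$$G_k=f_k(w_k)+\phi(w_k)-\mathcal F^*-2\nu,\qquad\Psi_k=G_k+\frac\Delta{256}+\phi(z_k-w^*).$$

The parameters satisfy $t\Omega=\nu(2+\log(K/t))=\Delta/512$ and $\mathcal F(w_0)-\mathcal F^*\le\Delta$. Proposition 5 and strong convexity therefore give

$$G_k\ge\tfrac12(\mathcal F(w_k)-\mathcal F^*)-\frac\Delta{256},\qquad\Psi_k\ge0,\qquad\Psi_0\le2\Delta+\frac\Delta{256}.\tag{17}$$

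Let $I_k$ be the number of events in iteration $k$, plus one if $0<\alpha_k<\alpha$. The next lemma shows that the potential $\Psi_k$ controls both the error and the work.

**Lemma 13.** *Conditionally on the history before iteration $k$,*

$$\mathbb E\big[\Psi_{k+1}+c_0I_k+\alpha_kG_k\big]\le\Psi_k.$$

*Proof.* Suppose first that the iteration is not a refresh, and condition on $\alpha_k$. Write $f=f_k$, $\zeta=\hat g-\nabla f(x_k)$ and $v=z_{k+1}-z_k$.

We have $w_{k+1}-x_k=\alpha_kv$ and $\alpha^2\beta\le\Lambda/8$. By (9) and convexity of $\phi$,

$$f(w_{k+1})+\phi(w_{k+1})\le f(x_k)+\alpha_k\langle\nabla f(x_k),v\rangle+\tfrac\Lambda8\|v\|^2+(1-\alpha_k)\phi(w_k)+\alpha_k\phi(z_{k+1}).$$

The point $z_{k+1}$ minimizes $\alpha_k(\langle\hat g,z\rangle+\phi(z))+\phi(z-z_k)$, so

$$\alpha_k\big[\langle\hat g,z_{k+1}-w^*\rangle+\phi(z_{k+1})-\phi(w^*)\big]\le\phi(z_k-w^*)-\phi(z_{k+1}-w^*)-\tfrac\Lambda2\|v\|^2.$$

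Add the two inequalities. Use $-\alpha_k\langle\zeta,v\rangle\le\frac{\alpha^2}\Lambda\|\zeta\|^2+\frac\Lambda4\|v\|^2$ and $\mathbb E\langle\zeta,z_k-w^*\rangle=0$. The remaining terms that involve $f$ are $f(x_k)+\alpha_k\langle\nabla f(x_k),w^*-z_k\rangle$. Since

$$\alpha_k(w^*-z_k)=\alpha_k(w^*-x_k)+(1-\alpha_k)(w_k-x_k),$$

(9) and (10) bound these terms by

$$\alpha_k\big(h(w^*)+2\nu\big)+(1-\alpha_k)\big(f(w_k)-\|x_k-w_k\|_\circ^2\big).$$

Let $\Psi'$ denote $\Psi_{k+1}$ computed with the old model $f_k$. As $\alpha_k\le1/2$, we have shown

$$\mathbb E\Big[\Psi'+\tfrac\Lambda8\|v\|^2\Big]+\alpha_kG_k+\tfrac12\|x_k-w_k\|_\circ^2\le\Psi_k+\frac{\alpha^2}\Lambda\mathbb E\|\zeta\|^2.$$

By Proposition 6, the last term is at most

$$\eta^2P(x_k)\le2\eta^2P(w_k)+2(L+1)\eta^2\|x_k-w_k\|_\circ^2\le\tfrac\rho8P(w_k)+\tfrac14\|x_k-w_k\|_\circ^2.$$

This leaves $\frac\Lambda8\|v\|^2+\frac14\|x_k-w_k\|_\circ^2$ on the left side. By (16), this quantity is at least $c_0$ whenever $\alpha_k<\alpha$. By Proposition 7, Step 4 lowers $\Psi'$ by at least $c_0$ per event. Hence, when there is no refresh,

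$$\mathbb E\big[\Psi_{k+1}+c_0I_k+\alpha_kG_k\big]\le\Psi_k+\tfrac\rho8P(w_k).\tag{18}$$

When there is a refresh, Proposition 7 gives

$$\Psi_{k+1}+c_0I_k\le\Psi_k-\frac\rho4\sum_{S:\,n_S\ge i}\pi_S(X(w_k))^2.$$

The sum is empty for $i>n_\circ$, and $n_S\ge i$ has probability $n_S/(2W)$. So the subtracted term has expectation $\frac\rho8P(w_k)$ over the draw of $i$. This covers the excess in (18). ∎

### 5.3 Total Complexity

*Proof of Theorem 10.* Consider one stage with valid tests. Sum Lemma 13 up to the stopping time truncated at a fixed horizon, and let the horizon grow. Since $\sum_k\alpha_k\le129$, (17) gives

$$\mathbb E\Big[c_0\sum_kI_k+\frac12\sum_k\alpha_k\big(\mathcal F(w_k)-\mathcal F^*\big)\Big]\le2\Delta+\frac{130}{256}\Delta\le3\Delta.\tag{19}$$

*Work.* At most $129/\alpha+\sum_kI_k$ iterations are not refreshes, and each iteration is a refresh with probability at most $1/2$. The expected number of iterations is therefore at most $258/\alpha+6\Delta/c_0$. In particular, the stage ends almost surely.

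By (6), an iteration makes $O(L)$ untested calls in expectation. By Lemma 8 and (17), the initialization has at most $2\Delta/c_0$ events. Moreover, $\Delta/c_0=\widetilde O(N)$ and

$$\frac\beta\Lambda=\frac{8W^2\bar r^2}{N\lambda\mu}=\widetilde O\Big(\frac{Nr^2}{\lambda\mu}\Big).$$

By part 4 of Proposition 7, the expected total number of iterations and rounds is at most $\mathcal B/8$ for an explicit

$$\mathcal B=\widetilde O\Big(N+\sqrt{Nr^2/(\lambda\mu)}\Big).$$

*Accuracy.* By (19) and convexity, the returned point has expected error at most $6\Delta/128\le\Delta/16$. By Markov's inequality, its error exceeds $\Delta/2$ with probability at most $1/8$. In the original units, $\Delta/2$ is $\varepsilon/2$.

*Implementation.* Use the tests of Proposition 9 with $M=O(\mathcal B\log\mathcal B)$. Abort the stage and return $w_0$ if it exceeds $\mathcal B$ iterations and rounds, or if an operation is undefined. The stage then takes time $\widetilde O(d\mathcal B)$. It can fail through the tests, the budget or the accuracy, each with probability at most $1/8$. It therefore succeeds with probability at least $5/8$.

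*Restarts.* The first term of (1) is $r$-Lipschitz, so $F_\mu(0)-\min F_\mu\le r^2/(2\lambda)\le\Omega_0$. Start from $w_0=0$ with $\varepsilon=\Omega_0$, and halve $\varepsilon$ a total of $H=\lceil\log_2(\Omega_0/\epsilon)\rceil$ times. For each value of $\varepsilon$, run $\lceil\log_2(H/\delta)\rceil$ independent copies of the stage. Evaluate $F_\mu$ at their outputs by sum-product, in time $O(Nd)$ each, and keep the best. A union bound completes the proof. ∎

## 6 Extension to Non-Convex Optimization

Suppose now that each local score is $r$-Lipschitz and $L_\psi$-smooth, but not necessarily affine. The prox-linear algorithm linearizes the scores at $w_k$, adds $\frac{L_\psi}2\|w-w_k\|^2$ to $F_0$, and minimizes the resulting convex model. The *prox-gradient* at $w_k$ is $L_\psi$ times the difference between $w_k$ and the exact minimizer of this model.

Let $\Delta_F=F_0(w_0)-\inf F_0$. If $T$ subproblems are each solved to accuracy $\epsilon'$, then some iterate has squared prox-gradient norm at most $2L_\psi(\Delta_F/T+\epsilon')$ (Drusvyatskiy and Paquette, 2019, Thm. 5.2; Pillutla et al., 2019, Sec. 6.2).

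**Corollary 14.** *With probability at least $1-\delta$, one of the first $\lceil4L_\psi\Delta_F/\epsilon^2\rceil$ iterates has prox-gradient norm at most $\epsilon$. Each iteration evaluates the local scores and their gradients once, and takes additional time $\widetilde O\big(d(N+\sqrt N\,r/\epsilon)\big)$. The hidden logarithms are those of the subproblems.*

*Proof.* After a shift of the origin, each subproblem is an instance of Corollary 11 with regularization $\lambda+L_\psi$. Solve it to accuracy $\epsilon'=\epsilon^2/(4L_\psi)$ with failure probability $\delta/T$. ∎

With Casimir and the exp oracle as the inner solver, the term $\sqrt N\,r/\epsilon$ carries an extra factor $p$.

## 7 Future Directions

On graphs of bounded treewidth, dependence between labels costs only logarithmic factors relative to the accelerated incremental rate for unstructured models. Logistic regression is the case without edges, so any better general bound would also improve that rate.

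The result has limits. It charges $d$ for every vector operation, so it need not help with very sparse features. It uses $\widetilde O(Nd)$ memory and exact real arithmetic. The logarithmic factors are large, and we report no experiments.

Two questions remain open. The first is whether $d$ can be replaced by the sparsity of the local features. The second is whether the same rate holds for cuts, matchings and parse forests, where inference is tractable but there is no tree of small separators.
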